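# How Many Convergence Rates Can One Entry of Subspace Iteration Have?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider subspace iteration with block size $m$, without and with the Rayleigh–Ritz procedure, for a diagonal $n\times n$ matrix in exact arithmetic. The spectrum is assumed to be nonresonant, a condition on products of eigenvalue moduli that holds almost everywhere. The starting matrix needs only full column rank. We show that, up to a factor $1\pm\varepsilon$, each entry of the orthonormal basis and of the Ritz vectors is given by a heaviest path in an explicit graph. This holds outside transition windows whose number and length are bounded independently of the starting matrix. In particular, it gives the exact final rate of every entry. We then ask how many different geometric rates one entry can follow during a single run. For $n\ge2m$, the worst case is $n\,m^{\Theta(\log m)}$ as $m\to\infty$. For $n\ge m^2$, it equals $n$ times the complexity of the parametric shortest path problem on $m$ vertices, up to a factor polynomial in $m$. The norm of a row has only $O(nm^2)$ rates.

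## 1 Introduction

Subspace iteration multiplies a block of vectors by a fixed matrix and orthonormalizes the result [1, 2, 3]. Throughout, $\mathbb F$ is $\mathbb R$ or $\mathbb C$, $n\ge2$, and
$$\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n)\in\mathbb F^{n\times n},\qquad |\lambda_1|>\dots>|\lambda_n|>0.$$
The starting matrix $X\in\mathbb F^{n\times m}$ has rank $m$. The two variants produce the following matrices at step $k$.

- **Without the Rayleigh–Ritz procedure:** the factor $Q_k$ in $\Lambda^kX=Q_kR_k$, where $R_k$ has positive diagonal.
- **With the Rayleigh–Ritz procedure:** the matrix $Z_k$ of unit Ritz vectors of $\Lambda$ from $\operatorname{ran}(\Lambda^kX)$, ordered by decreasing modulus of the Ritz values.

Ritz vectors here come from eigenvectors of the projected matrix. For real eigenvalues, its Schur vectors give the same result. All our statements apply to a normal matrix $V\Lambda V^*$ when entries are read in the eigenbasis $V$.

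Zhao [4] determined how individual entries behave as $k\to\infty$, provided that certain quantities computed from $X$ are all nonzero. For example, if $i<j\le m$, then
$$|Q_k(i,j)|\sim c\,|\lambda_j/\lambda_i|^k,\qquad |Z_k(i,j)|\sim c'\,|\lambda_{m+1}^2/(\lambda_i\lambda_j)|^k,$$
with explicit $c,c'$. On a semilogarithmic plot, each entry therefore ends on a straight line. *How many other straight lines can it follow first, and what determines them?*

The classical estimates [1, 2, 3] concern subspaces or whole vectors, and those of [5] concern the largest row norm of the error. They do not address this question, and we have not found it in the literature.

Let
$$\delta:=\min\Big\{\Big|\sum_{u\in I}\log|\lambda_u|-\sum_{u\in J}\log|\lambda_u|\Big|:\ I,J\subseteq[n],\ I\ne J,\ |I|=|J|\le2m\Big\}.$$
We call $\Lambda$ **nonresonant** if $\delta>0$. This excludes finitely many hyperplanes in the variables $\log|\lambda_u|$. For nonresonant $\Lambda$, we prove the following.

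- For every $X$ of rank $m$, each entry of $Q_k$ and $Z_k$ follows a heaviest path in an explicit graph, except at a number of steps bounded independently of $X$ (Theorems 2.3 and 3.1). No nonvanishing assumption is needed.
- For $n\ge 2m$, the largest possible number of successive rates of one entry is $n\,m^{\Theta(\log m)}$ in both variants (Theorem 4.2). The lower bound holds for positive $\Lambda$ and for starting matrices satisfying all the hypotheses of [4].
- For $n\ge2m$, real $X$ and positive $\Lambda$ with $\delta\ge\log n$, the largest possible number of sign changes of an entry of $Q_k$ is also $n\,m^{\Theta(\log m)}$ (Corollary 4.3).

Apart from [4], the closest work is in max-plus linear algebra. De Schutter and De Moor [6] construct a max-plus QR decomposition, and Hook [7] finds the exponents of the leverage scores of generic matrices of Puiseux series. Optimal paths describe exponents of eigenvectors in [8, 9]. These are asymptotic statements, whereas our count needs a relative error bound at finite $k$ that is uniform in $X$. Our graph is a weighted form of the exchange graph of matroid theory.

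The function $m^{\Theta(\log m)}$ comes from the known bounds for parametric shortest paths, due to Gusfield [10] and Carstensen [11]; see also [12, 13]. Our contributions are the uniform path formulas and the reductions, in both directions, between that problem and subspace iteration.

Sections 2 and 3 prove the path formulas. Section 4 counts rates and sign changes. Section 5 explains the role of nonresonance, and Section 6 concludes.

## 2 Subspace iteration without the Rayleigh–Ritz procedure

Column $j$ of $Q_k$ depends only on the first $j$ columns of $X$, so it is enough to describe column $m$.

**Definition 2.1.** Let $B\subseteq[n]$ have $m$ elements, with $X(B,:)$ invertible. Put
$$S:=X(B^c,:)X(B,:)^{-1},\qquad f:=e_m^TX(B,:)^{-1},$$
indexed by $B^c\times B$ and by $B$.

The graph $G_B$ has vertex set $[n]$ and an edge $\{p,b\}$ whenever $S(p,b)\neq0$. The graph $G_B^+$ has one more vertex, $0$, joined to each $b$ with $f(b)\ne0$. At time $t\in\mathbb R$ the edge weights are
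$$w_t(p,b):=|S(p,b)|\,|\lambda_p/\lambda_b|^t,\qquad w_t(b,0):=|f(b)|\,|\lambda_b|^{-t}.$$
Missing edges have weight zero, and $\nu_t:=\max_bw_t(b,0)$.

The weight of a walk is the product of its edge weights. A path is a walk without repeated vertices. We write $\pi_t(u,v)$ for the largest weight of a path from $u$ to $v$, taken in $G_B^+$ if $v=0$ and in $G_B$ otherwise. It is $1$ if $u=v$, and $0$ if there is no path.

Finally, $B_k$ denotes a set $B$ maximizing $|\det(\Lambda^kX)(B,:)|$.

Consider also undirected graphs with at most $m$ vertices whose edge lengths are affine in $t$ and positive on $[0,1]$. Let $\varphi(m)$ be the largest number of affine pieces on $[0,1]$ of the distance between two vertices of such a graph.

**Lemma 2.2** ([10, 11, 12, 13]). *We have $\varphi(m)\le(2m)^{\lceil\log_2m\rceil}$ and $\varphi(m)=m^{\Omega(\log m)}$.*

Appendix A derives this form from the cited results. Below, $C$ denotes an absolute constant.

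**Theorem 2.3.** *Let $\Lambda$ be nonresonant, let $X$ have rank $m$, and let $i\in[n]$ and $0<\varepsilon<1$. Put*
$$W:=C\,\frac{m\log n+\log(1/\varepsilon)}{\delta}.$$
*There is a set $\mathcal T\subset\mathbb R$ of at most $6nm^8\varphi(m)$ points with the following property. Let $J$ be a component of $\{t:\operatorname{dist}(t,\mathcal T)>W\}$. For steps $k\in J$, the set $B=B_k$ is unique and independent of $k$, and there are $c,\rho\in\mathbb F$, independent of $k$, such that*
$$Q_k(i,m)=c\rho^k(1+\varepsilon_k),\qquad|\varepsilon_k|\le\varepsilon,\qquad |c\rho^k|=\frac{\pi_k(i,0)}{\nu_k}.$$
*If $\Lambda$ is positive, one can take $\rho>0$.*

**Corollary 2.4.** *Let $\Lambda$ be nonresonant, let $X$ have rank $m$, and let $B$ be the lexicographically first set of $m$ independent rows of $X$. Then*
$$|Q_k(i,m)|=\frac{\pi_k(i,0)}{\nu_k}(1+o(1))\qquad(k\to\infty).$$
*Either the entry is eventually zero, or its final rate is determined by $\Lambda$, $B$ and the zero patterns of $S$ and $f$.*

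*Proof.* Apply the theorem on the last component, for each $\varepsilon$. Maximality of $B_k$ gives $w_k(p,b)\le1$ for all large $k$, so $S(p,b)=0$ for $p<b$. Every row outside $B_k$ is thus a combination of earlier rows in $B_k$, which identifies this set. For large $k$, a heaviest path is one with the largest geometric rate. ∎

When $X=LU$ satisfies the hypotheses of [4], we have $B=[m]$, and $f$ is proportional to the last row of $L(1{:}m,:)^{-1}$. The final heaviest path is $i\to0$ for $i\le m$ and $i\to m\to0$ for $i>m$. This recovers the formulas of [4] for nonresonant $\Lambda$.

The proof of Theorem 2.3 occupies the remainder of the section. Fix $0<\eta\le1/(2n)$, to be chosen at the end, and put $h:=\log(2/\eta)/\delta$.

### 2.1 The dominant rows change rarely

**Lemma 2.5.** *Let $Y\in\mathbb F^{n\times r}$ have rank $r$. Let $D=\operatorname{diag}(d_u)$ be positive, with $d_u/d_{u+1}\ge e^\delta$. There is a set $\mathcal T_Y$ of at most $r(n-1)$ points with the following property. On each component of $\{t:\operatorname{dist}(t,\mathcal T_Y)>h\}$, there is a fixed set $B$ such that $Y(B,:)$ is invertible and all entries of*
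$$(D^tY)(B^c,:)\,(D^tY)(B,:)^{-1}\tag{1}$$
*have modulus at most $\eta$.*

*Proof.* We apply the classical tangent estimate to all the leading coordinate subspaces. Let $\Pi$ be the orthogonal projector onto $\operatorname{ran}(D^tY)$. For $s\in[n-1]$, let $E_s$ be the projector onto the first $s$ coordinates. Write the eigenvalues of the compression of $E_s$ to $\operatorname{ran}\Pi$ as $\cos^2\alpha_{s,l}(t)$, with $0\le\alpha_{s,1}\le\dots\le\alpha_{s,r}\le\pi/2$. By the Courant–Fischer theorem,
$$\tan\alpha_{s,l}(t)=\min_{\dim\mathcal U=l}\ \max_{0\ne y\in\mathcal U}\frac{\|(I-E_s)D^tYy\|_2}{\|E_sD^tYy\|_2}.$$

Increasing $t$ by $a>0$ multiplies each quotient by a factor between $(d_n/d_1)^a$ and $e^{-\delta a}$. Hence $\tan\alpha_{s,l}$ is identically $0$, identically $\infty$, or equal to $1$ at a single time $t_{s,l}$. In the last case,
$$\sin\alpha_{s,l}\cos\alpha_{s,l}\le\min\{\tan\alpha_{s,l},\cot\alpha_{s,l}\}\le e^{-\delta|t-t_{s,l}|}.$$
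Let $\mathcal T_Y$ consist of these times. If $\operatorname{dist}(t,\mathcal T_Y)>h$, then for every $s$,
$$\|E_s\Pi(I-E_s)\|_2=\max_l\,\sin\alpha_{s,l}\cos\alpha_{s,l}\le\eta/2.$$
All off-diagonal entries of $\Pi$ are therefore at most $\eta/2$ in modulus.

From $\Pi^2=\Pi$ we get $\Pi(u,u)(1-\Pi(u,u))\le n\eta^2/4$. So each diagonal entry is within $\eta/4$ of $0$ or $1$. The set $B:=\{u:\Pi(u,u)>1/2\}$ has $r$ elements because $\operatorname{tr}\Pi=r$. By continuity, it is constant on each component.

Finally, $\|\Pi(B,B)-I\|_1\le1/4$, so $\|\Pi(B,B)^{-1}\|_1\le2$. The columns of $\Pi(:,B)$ thus span $\operatorname{ran}(D^tY)$, and (1) equals $\Pi(B^c,B)\Pi(B,B)^{-1}$. Its entries are at most $\eta$ in modulus. ∎

### 2.2 Construction of $\mathcal T$

We use Lemma 2.5 twice. The first application has $Y=X$ and $D=|\Lambda|$. For the second, let $x_u:=X(u,:)$, and form the $n\times m^2$ matrix whose row $u$ lists the entries of $x_u^*x_u$. Take for $Y$ a basis of its column space, and take $D=|\Lambda|^2$. This second application makes the final bound linear in $n$.

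Together they give fewer than $2m^2n$ points. Removing the closed $h$-neighborhoods of these points leaves at most $2m^2n$ intervals. On each such interval $J_0$, there are fixed sets $B$ and $\hat B$, with $|\hat B|\le m^2$, such that all edges of $G_B$ have weight at most $\eta$ and
$$|\lambda_p|^{2t}x_p^*x_p=\sum_{q\in\hat B}a_{pq}(t)\,|\lambda_q|^{2t}x_q^*x_q,\qquad|a_{pq}(t)|\le\eta\qquad(p\notin\hat B).\tag{2}$$

For $B'\neq B$, the ratio $\det(\Lambda^kX)(B',:)/\det(\Lambda^kX)(B,:)$ has the modulus of a minor of (1) of some order $l\ge1$. This is at most $l!\,\eta^l<1$. Hence $B_k=B$ for $k\in J_0$.

**Lemma 2.6.** *Let $o\in B\cup\{0\}$. On $J_0$, the function $\log\pi_t(i,o)$ is identically $-\infty$, or is convex with at most $m^6\varphi(m)$ affine pieces.*

*Proof.* Multiply (2) by $X(B,:)^{-*}$ on the left and by $X(B,:)^{-1}$ on the right. Take the entry $(b,b')$ with $b\ne b'$. Terms with $q\in B$ vanish, so for $p\notin B\cup\hat B$,
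$$w_t(p,b)w_t(p,b')\le\eta\sum_{q\in\hat B\setminus B}w_t(q,b)w_t(q,b').$$
Since $n\eta<1$, only $p\in\hat B$ matter in
$$\ell_t(b,b'):=-\log\max_{p\notin B}\,w_t(p,b)w_t(p,b').$$
When finite, this function is positive and has at most $m^2$ affine pieces. We can therefore divide $J_0$ into at most $m^4$ intervals on which all the finite $\ell_t(b,b')$ are affine.

In $G_B$ all weights are below $1$, so a heaviest walk is a path. Thus $-\log\pi_t(b,b')$ is the distance in the graph on $B$ with lengths $\ell_t$. It has at most $m^4\varphi(m)$ pieces on $J_0$.

Now separate the first edge of a path if $i\notin B$, and its last edge if $o=0$. This writes $\log\pi_t(i,o)$ as a maximum of at most $m^2$ convex functions, each equal to some $\log\pi_t(b,b')$ plus an affine function. The bound follows. ∎

Let $\mathcal T$ consist of the points from both applications of Lemma 2.5, together with the breakpoints of $\log\pi_t(i,o)$ and $\log\nu_t$ in each $J_0$. In this section $o=0$. Then
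$$|\mathcal T|\le2m^2n\,(1+m^6\varphi(m)+m)\le6nm^8\varphi(m).$$

### 2.3 One path dominates all other walks

Let $J$ be a component of $\{t:\operatorname{dist}(t,\mathcal T)>2h\}$. Suppose that $i\ne o$ and that a path from $i$ to $o$ exists. By the choice of $\mathcal T$, a single path $\gamma$ is heaviest throughout the $h$-neighborhood of $J$. Walks from $i$ to $o$ are understood to visit $o$ only at their end.

**Lemma 2.7.** *For $k\in J$, every walk $\omega\ne\gamma$ from $i$ to $o$ with $l$ edges satisfies*
$$w_k(\omega)\le\eta^{\max\{1,\,l-2m\}}\,w_k(\gamma).$$

*Proof.* The graph is bipartite with $B$ as one side, so a path has at most $2m$ edges. There are three cases.

*The walk repeats a vertex.* Erasing loops leaves a path. It removes at least $\max\{1,l-2m\}$ edges, all belonging to $G_B$, and each has weight at most $\eta$.

*The walk is a path whose vertex set differs from that of $\gamma$.* Let $U_\omega$ and $V_\omega$ be its interior vertices outside and inside $B$, respectively. Up to a constant depending on the endpoints, the slope of $\log w_t(\omega)$ is
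$$2\sum_{p\in U_\omega}\log|\lambda_p|-2\sum_{b\in V_\omega}\log|\lambda_b|.$$
The difference $|U_\omega|-|V_\omega|$ also depends only on the endpoints. Hence $U_\omega\cup V_\gamma$ and $U_\gamma\cup V_\omega$ are distinct sets of the same size, at most $2m$. The slopes for $\omega$ and $\gamma$ therefore differ by at least $\delta$. Since $w_t(\omega)\le w_t(\gamma)$ at both $t=k-h$ and $t=k+h$, we obtain $w_k(\omega)\le e^{-\delta h}w_k(\gamma)\le\eta\,w_k(\gamma)$.

*The walk visits the vertices of $\gamma=(v_0,\dots,v_l)$ in another order.* For $a<b$, maximality of $\gamma$ gives
$$w_k(v_a,v_b)\le\prod_{a\le s<b}w_k(v_s,v_{s+1}).$$
Let $c_s$ count the edges of $\omega$ between $\{v_0,\dots,v_s\}$ and its complement. Then
$$w_k(\omega)\le\prod_{s=0}^{l-1}w_k(v_s,v_{s+1})^{c_s}.$$
Each $c_s$ is odd, and $c_{l-1}=1$. Since $\omega\ne\gamma$, some $s<l-1$ has $c_s\ge3$. All edges of $\gamma$ before the last belong to $G_B$, so $w_k(\omega)\le\eta^2w_k(\gamma)$. ∎

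**Lemma 2.8.** *Let $k\in J$, $A\ge1$ and $nA\eta\le1/2$. Suppose that*
$$z(o)=1,\qquad z(u)=\sum_vM(u,v)z(v)\quad(u\ne o),$$
*where $A^{-1}w_k(u,v)\le|M(u,v)|\le A\,w_k(u,v)$. Let $M(\gamma)$ be the product of the coefficients along $\gamma$. Then*
$$|z(i)-M(\gamma)|\le3(nA)^{4m+1}\eta\,|M(\gamma)|.$$
*If instead there is no path from $i$ to $o$, then $z(i)=0$.*

*Proof.* The restriction of $M$ to the vertices other than $o$ has $\infty$-norm at most $1/2$. Its Neumann series expresses $z(i)$ as the sum of $M(\omega)$ over all walks from $i$ to $o$. At most $n^l$ of these walks have $l$ edges. By Lemma 2.7,
$$|z(i)-M(\gamma)|\le w_k(\gamma)\sum_{l\ge1}(nA)^l\eta^{\max\{1,l-2m\}}\le3(nA)^{2m+1}\eta\,w_k(\gamma).$$
Also $w_k(\gamma)\le A^{2m}|M(\gamma)|$. ∎

### 2.4 Completing the proof of Theorem 2.3

Take $\eta:=\varepsilon/(8n^{4m+1})$, so that $2h\le W$ for a suitable $C$. For $k\in J$, put
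$$Y:=\Lambda^kX,\qquad\Phi:=YY(B,:)^{-1},\qquad H:=\Phi(B^c,:),\qquad g:=Y(B,:)^{-*}e_m.$$
Thus $H(p,b)=S(p,b)(\lambda_p/\lambda_b)^k$ and $g(b)=\overline{f(b)\lambda_b^{-k}}$. The vector
$$z:=\Phi(I+H^*H)^{-1}g=Y(Y^*Y)^{-1}e_m=Q_kR_k^{-*}e_m$$
is a positive multiple of $Q_k(:,m)$. It satisfies
$$z(B^c)=Hz(B),\qquad z(B)=g-H^*z(B^c).$$
After setting $z(0):=1$, Lemma 2.8 applies with $A=1$ and
$$M(p,b)=H(p,b),\qquad M(b,p)=-\overline{H(p,b)},\qquad M(b,0)=g(b).$$

It remains to normalize. The slopes of the functions $\log w_t(b,0)$ differ by at least $\delta$. As in Lemma 2.7, all entries of $g$ except the largest are at most $\eta\nu_k$ in modulus. Since $\|z\|_2^2=g^*(I+H^*H)^{-1}g$ and $\|H\|_2\le n\eta$, we get $\big|\nu_k/\|z\|_2-1\big|\le n^2\eta^2$. Here the norm is over the coordinates in $[n]$. Consequently,
$$Q_k(i,m)=\frac{M(\gamma)}{\nu_k}(1+\varepsilon_k),\qquad|\varepsilon_k|\le\varepsilon.\tag{3}$$
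On $J$, both $M(\gamma)$ and $\nu_k$ are geometric sequences, with positive ratios if $\Lambda$ is positive. Moreover $|M(\gamma)|=\pi_k(i,0)$. If there is no path, take $c=0$. ∎

## 3 Subspace iteration with the Rayleigh–Ritz procedure

Put $\Delta:=\min_u(|\lambda_u|-|\lambda_{u+1}|)$ and $\kappa:=|\lambda_1|/\Delta$. For a path $\gamma$ in $G_B$ directed from $i$ to $o\in B$, define
$$\beta(\gamma):=\prod_{b\to p}\left|\frac{\lambda_p-\lambda_o}{\lambda_b-\lambda_o}\right|.$$
The product runs over the steps of $\gamma$ from $B$ to $B^c$.

**Theorem 3.1.** *Let $\Lambda$ be nonresonant, let $X$ have rank $m$, and let $i\in[n]$, $j\in[m]$ and $0<\varepsilon<1$. Put*
$$W:=C\,\frac{m\log(n\kappa)+\log(1/\varepsilon)}{\delta}.$$
*There is a set $\mathcal T\subset\mathbb R$ of at most $6nm^8\varphi(m)$ points such that, for the steps $k$ in each component of $\{t:\operatorname{dist}(t,\mathcal T)>W\}$, the following hold.*

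- *The Ritz values have distinct moduli, and $B=B_k$ is unique and independent of $k$.*
- *Let $o$ be the $j$-th smallest element of $B$. If $G_B$ has no path from $i$ to $o$, then $Z_k(i,j)=0$. Otherwise the heaviest such path $\gamma$ is unique and independent of $k$, and*
$$|Z_k(i,j)|=\beta(\gamma)\,w_k(\gamma)\,(1+\varepsilon_k),\qquad|\varepsilon_k|\le\varepsilon.$$

**Corollary 3.2.** *Under the hypotheses of Corollary 2.4, and with its set $B$, these conclusions hold for all large $k$, with $\varepsilon_k\to0$.*

*Proof.* Argue as for Corollary 2.4. ∎

If $m<n$, $B=[m]$ and $S$ has no zero entry, the final path for $i\in[m]\setminus\{j\}$ is $i\to m+1\to j$. This gives the rate and coefficient found in [4]. Zeros in $S$ can force longer paths. For example, take $n=5$, $m=3$ and
$$X=\begin{bmatrix}I_3\\S\end{bmatrix},\qquad S=\begin{bmatrix}1&1&0\\0&1&1\end{bmatrix}.$$
The path $1\to4\to2\to5\to3$ gives
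$$|Z_k(1,3)|\sim\left|\frac{(\lambda_4-\lambda_3)(\lambda_5-\lambda_3)}{(\lambda_1-\lambda_3)(\lambda_2-\lambda_3)}\right|\left|\frac{\lambda_4^2\lambda_5^2}{\lambda_1\lambda_2^2\lambda_3}\right|^k.$$

To prove Theorem 3.1, set $A:=6\kappa$ and $\eta:=\varepsilon/(16(nA)^{4m+1})$. Construct $\mathcal T$ as in Section 2.2, taking $o$ on each interval to be the $j$-th smallest element of $B$. Again $2h\le W$. Keep the notation $\Phi,H$ of Section 2.4.

### 3.1 Location of the Ritz values

Let $\Lambda_B$ and $\Lambda_{B^c}$ be the diagonal blocks of $\Lambda$. The Ritz values are the eigenvalues of
$$(I+H^*H)^{-1}(\Lambda_B+H^*\Lambda_{B^c}H).$$
This matrix differs from $\Lambda_B$ by at most $2|\lambda_1|\|H\|_2^2\le\eta\Delta$ in norm. By the Bauer–Fike theorem and continuity, each disc of radius $\eta\Delta$ about $\lambda_b$, $b\in B$, contains exactly one Ritz value. For $\mathbb F=\mathbb R$ these values are therefore real. Their moduli are distinct, and the $j$-th Ritz value $\theta$ satisfies $|\theta-\lambda_o|\le\eta\Delta$.

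### 3.2 Completing the proof of Theorem 3.1

A Ritz vector $z$ for $\theta$ satisfies $z(B^c)=Hz(B)$ and $\Phi^*(\Lambda-\theta I)z=0$. Hence $z(u)=\sum_vM(u,v)z(v)$ for $u\ne o$, where
$$M(p,b)=H(p,b),\qquad M(b,p)=-\overline{H(p,b)}\,\frac{\lambda_p-\theta}{\lambda_b-\theta}.$$
For $u\ne o$ we have $\Delta/2\le|\lambda_u-\theta|\le3|\lambda_1|$. So these coefficients satisfy the bounds in Lemma 2.8.

The restriction of $M$ to $[n]\setminus\{o\}$ is a contraction, so $z(o)=0$ would force $z=0$. We may thus take $z(o)=1$. The contraction also gives $|z(u)|\le2A\eta$ for $u\neq o$, and therefore
$$1\le\|z\|_2^2\le1+4nA^2\eta^2.$$
This settles the case $i=o$.

For $i\ne o$, Lemma 2.8 shows that $z(i)$ is zero if there is no path, and otherwise equals $M(\gamma)$ with relative error at most $3\varepsilon/16$. Lemma 2.7 gives the uniqueness of $\gamma$. Replacing $\theta$ by $\lambda_o$ turns $|M(\gamma)|$ into $\beta(\gamma)w_k(\gamma)$. This changes at most $2m$ factors, each by a relative amount at most $\eta$. With the normalization, the total relative error is at most $\varepsilon$. ∎

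## 4 The number of convergence rates

We count a rate only if the entry can follow it arbitrarily accurately for arbitrarily long, with $\Lambda$ fixed.

**Definition 4.1.** Fix $\Lambda$, $m$ and $(i,j)$. A list of positive numbers $r_1,\dots,r_N$, with $r_s\ne r_{s+1}$, is a *rate pattern* of $Q_k(i,j)$ if the following holds for every integer $K\ge2$. There are an $X$ of rank $m$, constants $c_s>0$ and steps $k_1,\dots,k_N$, with $k_{s+1}>k_s+K$, such that
$$\left|\frac{|Q_k(i,j)|}{c_sr_s^k}-1\right|\le\frac1K\qquad(s\in[N],\ k_s\le k\le k_s+K).$$
Let $N_Q(n,m)$ be the largest length of a rate pattern over all nonresonant $\Lambda$ and all $(i,j)$. Define $N_Z(n,m)$ in the same way, requiring the Ritz values to have distinct moduli at these steps.

**Theorem 4.2.** *Let $m\ge4$ and $n\ge2m$, and let $N$ be $N_Q(n,m)$ or $N_Z(n,m)$. Then*
$$\frac{n}{3m}\,\varphi(\lfloor\sqrt m\rfloor)\le N\le7nm^8\varphi(m).$$
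*If $n\ge m^2$, then also $N\ge n\varphi(m)/m^2$. In particular,*
$$N=n\,m^{\Theta(\log m)}\qquad(m\to\infty),$$
*uniformly in $n\ge2m$.*

*The lower bounds hold for the entry $(1,m)$, with positive $\Lambda$, rates $r_1<r_2<\dots<1$, and real starting matrices satisfying the nonvanishing hypotheses of [4].*

**Corollary 4.3.** *Let $n\ge2m$. Over all real $X$ of rank $m$, all positive $\Lambda$ with $\delta\ge\log n$, and all $(i,j)$, the largest number of sign changes of $(Q_k(i,j))_{k\ge0}$ is $n\,m^{\Theta(\log m)}$ as $m\to\infty$.*

### 4.1 The upper bound

Apply Theorem 2.3, with block size $j$, or Theorem 3.1, taking $\varepsilon=1/2$. At most $|\mathcal T|(2W+1)$ steps are excluded. The others lie in at most $|\mathcal T|+1$ intervals. On each interval, the modulus of the entry is within a factor $2$ of a geometric sequence. All these bounds are independent of $X$.

As $K\to\infty$, each window $[k_s,k_s+K]$ therefore contains two steps that lie in one interval and whose distance tends to infinity. The geometric ratio on that interval must tend to $r_s$. For large $K$, consecutive windows thus select different intervals, in increasing order. Hence $N\le|\mathcal T|+1\le7nm^8\varphi(m)$.

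**Remark 4.4.** The first application of Lemma 2.5 leaves at most $mn$ intervals. On each, $\|Q_k(i,:)\|_2$ is within a factor $2$ of $\|\Phi(i,:)\|_2$. The latter is $1$ for $i\in B$, and is otherwise within a factor $\sqrt m$ of $\max_bw_k(i,b)$. The same argument shows that a row norm has at most $nm^2$ successive rates.

### 4.2 Repeating a parametric graph

Take a graph $\Gamma$ with at most $m$ vertices and with $q\ge1$ edges. Let its lengths $\ell_e(\tau)$ be affine and positive on $[0,1]$. Suppose that the distance from a source to a different vertex, the sink, has $P$ pieces. We construct a rate pattern of length
$$EP,\qquad E:=\lfloor(n-m)/q\rfloor.\tag{4}$$

A sufficiently small perturbation of the lengths does not reduce the number of pieces. We may therefore assume that distinct paths have distinct length functions. There are then $P$ values of $\tau$ in $(0,1)$ at which the shortest paths are unique and pairwise different.

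For $r=0,\dots,E$, put $t_r:=L^{2r}$ and $u_r:=r\bmod2$. For $r\in[E]$, let $\ell_{e,r}$ be the affine function through
$$\big(t_{r-1},\,L^{r-1}\ell_e(u_{r-1})\big)\quad\text{and}\quad\big(t_r,\,L^r\ell_e(u_r)\big).$$
Its slope is asymptotic to $L^{-r}\ell_e(u_r)$ as $L\to\infty$. Fix $L$ so large that, for every $e$, these slopes are positive and strictly decreasing in $r$. Then all $\ell_{e,r}$ are positive on $[t_0,t_E]$. On $(t_{r-1},t_r)$, the function $\ell_{e,r}$ is strictly smaller than every other $\ell_{e,r'}$. On that interval, moreover,
$$\ell_{e,r}(t)=a(t)\,\ell_e(\tau(t)),$$
where $a(t)>0$ and $\tau(t)$ do not depend on $e$, and $\tau(t)$ sweeps through $(0,1)$.

Replace each edge $e=\{b,b'\}$ by $E$ new vertices $(e,r)$. Join $(e,r)$ to both $b$ and $b'$, by edges of length $\ell_{e,r}/2$. In the resulting bipartite graph, there are $EP$ different paths $\gamma_s$ from the source to the sink, each of which is the unique shortest path at some time in $(t_0,t_E)$. Number them in order of time.

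### 4.3 Construction of $\Lambda$ and $X$

Add isolated vertices so that the original side has $m$ vertices and the new side has $n-m$. Write $\ell_{e,r}(t)=a_{e,r}+\sigma_{e,r}t$. Assign the eigenvalue $1$ to each vertex on the original side, $\exp(-\sigma_{e,r}/2)$ to the vertex $(e,r)$, and $1/2$ to the remaining vertices. The edge between $p=(e,r)$ and $b\in e$ then has length
$$a_{e,r}/2+t\log(\lambda_b/\lambda_p).\tag{5}$$

Perturb the eigenvalues slightly so that they are nonresonant, with the source largest and the sink smallest on the original side. Keep (5) as the definition of length. For a small perturbation, all lengths remain positive on $[t_0,t_E]$ and have positive slopes. Each $\gamma_s$ remains the unique shortest path on an open interval $I_s\subset(t_0,t_E)$.

Number the vertices by decreasing eigenvalue. The original side is then $[m]$, the source is $1$, and the sink is $m$. For $R>0$, define $X_R:=\begin{bmatrix}I_m\\S\end{bmatrix}$ by
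$$S((e,r),b):=\pm\exp(-Ra_{e,r}/2)\qquad(b\in e),$$
with all other entries zero. The signs are fixed but arbitrary.

### 4.4 Completing the proof of Theorem 4.2

At step $k$, each edge of $G_{[m]}$ has weight $e^{-R\ell}$, where $\ell$ is its length (5) at time $k/R$. For large $R$ and $k\in RI_s$, all these weights are below $1/(2n)$. So $B_k=[m]$, and $\gamma_s$ is the heaviest path from $1$ to $m$. Since $f=e_m^T$, we also have $\pi_k(1,0)/\nu_k=w_k(\gamma_s)$.

Apply Theorems 2.3 and 3.1 with $\varepsilon=1/(2K)$. The number of excluded steps is bounded independently of $R$. For large $R$, each $RI_s$ therefore contains $K+1$ consecutive steps at which
$$|Q_k(1,m)|=w_k(\gamma_s)(1+\varepsilon_k),\qquad|Z_k(1,m)|=\beta(\gamma_s)w_k(\gamma_s)(1+\varepsilon_k'),$$
with $|\varepsilon_k|,|\varepsilon'_k|\le1/(2K)$.

The geometric ratio $r_s$ of $w_k(\gamma_s)$ does not depend on $R$. Successive unique shortest paths have strictly decreasing slopes, all positive. Hence $r_1<\dots<r_{EP}<1$.

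Only finitely many steps are involved, so the errors stay below $1/K$ after a small perturbation of $X_R$. The hypotheses of [4] require finitely many nonzero rational functions of $X$ not to vanish. We can thus satisfy them as well.

Finally, take $\Gamma$ extremal for $\varphi(\lfloor\sqrt m\rfloor)$. Then $q\le m$, and in (4) we have $E\ge\lfloor n/m\rfloor-1\ge n/(3m)$. If $n\ge m^2$, take $\Gamma$ extremal for $\varphi(m)$. Then $q\le m(m-1)/2$ and $E\ge\lfloor2n/m^2\rfloor\ge n/m^2$. Lemma 2.2 gives the asymptotic statement. ∎

### 4.5 Proof of Corollary 4.3

For $\varepsilon=1/2$ and $\delta\ge\log n$, Theorem 2.3 has $W=O(m)$. The sign is constant on each interval $J$. There are consequently at most $|\mathcal T|(2W+2)=O(nm^9\varphi(m))$ sign changes.

For the lower bound, choose the signs in Section 4.3 independently and uniformly. By (3), the sign of $Q_k(1,m)$ in window $s$ is a fixed sign times the product of the signs along $\gamma_s$. Consecutive paths have different edge sets, so the corresponding signs differ with probability $1/2$. Some choice therefore gives at least $(EP-1)/2$ changes. Replacing $\Lambda$ by $\Lambda^a$, $a>0$, only rescales time in the construction and multiplies $\delta$ by $a$. So we can arrange $\delta\ge\log n$. ∎

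## 5 Resonant spectra

When $\delta=0$, different paths can have the same rate and cancel. The next result shows that arbitrary cancellations of this kind can be realized.

**Proposition 5.1.** *Consider a layered directed graph with $m$ vertices, $q$ edges and no parallel edges. Let layer $0$ consist of a source and layer $d\ge1$ of a sink. Label each edge by $c_e\mu_e^k$, with $c_e\in\mathbb R$ and $\mu_e>0$. Let $F(k)$ be the sum, over directed paths from source to sink, of the products of the labels.*

*There are $\sigma>0$ and a positive $\Lambda$ of order $m+q$ with distinct diagonal entries, both independent of the $c_e$, and matrices $X_\xi$ of rank $m$, such that for every fixed $k$,*
$$\lim_{\xi\to0}\,(-\xi^2\sigma^k)^{-d}\,Q_k(1,m)=F(k).$$

*Proof.* Number the source $1$ and the sink $m$. Choose generic $\lambda_1>\dots>\lambda_m>0$. For $e=(b,b')$, put $\lambda_e:=(\sigma\mu_e\lambda_b\lambda_{b'})^{1/2}$. These numbers are distinct, and they are below $\lambda_m$ for small $\sigma$. Let $X_\xi=\begin{bmatrix}I_m\\S\end{bmatrix}$, with $S(e,b)=\xi c_e$, $S(e,b')=\xi$ and all other entries of $S$ zero.

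For $B=[m]$ we have $H^TH=\xi^2D_k$, with $D_k$ independent of $\xi$. The off-diagonal entries of $D_k$ are $c_e(\sigma\mu_e)^k$ on edges and zero elsewhere. The identity for $z$ in Section 2.4 gives
$$Q_k(1,m)=\frac{(I+\xi^2D_k)^{-1}(1,m)}{\sqrt{(I+\xi^2D_k)^{-1}(m,m)}}.$$
Expand in $\xi$. We have $D_k^l(1,m)=0$ for $l<d$, and $D_k^d(1,m)=\sigma^{kd}F(k)$. ∎

A graph consisting of two paths with opposite products has $F\equiv0$, while its heaviest path has weight of order $\xi^{2d}$. Letting $\xi\to0$ shows that the path formula can fail at arbitrarily many steps for a fixed resonant $\Lambda$.

There is also an obstacle to extending the count. A layered graph labeled by variables and constants is called an algebraic branching program, and it computes its sum over paths. The following argument adapts one of Koiran, Portier, Tavenas and Thomassé [14].

**Corollary 5.2.** *Suppose that rate patterns of entries of $Q_k$ have length at most $2^{n^{o(1)}}$, for all block sizes and all positive $\Lambda$ with distinct diagonal entries. Then the permanent has no real algebraic branching programs of polynomial size.*

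*Proof.* With indices $0\le u,v<s$, the polynomials
$$\sum_{a\in\{0,1\}^s}\ \prod_ux_u^{a_u}\prod_{u,v}y_{uv}^{a_ua_v}$$
form a family in VNP. By Valiant's theorem [15], they are obtained from permanents of order $s^{O(1)}$ by substituting variables and constants. Suppose that permanents have programs of polynomial size. Then so do these polynomials.

Substituting $x_u=\exp(2^{u+1}k)$ and $y_{uv}=\exp(-R2^{u+v})$ gives
$$F(k)=\sum_{a=0}^{2^s-1}\exp(2ak-Ra^2).$$
As the integer $R$ tends to infinity, the term with index $a$ dominates on $Ra\le k\le Ra+K$. Only the constants $c_e$ depend on $R$. Proposition 5.1 thus yields a rate pattern of length $2^s$ with $n=s^{O(1)}$, contrary to the hypothesis. ∎

## 6 Conclusion

For a nonresonant spectrum and any starting matrix of full column rank, the entries of $Q_k$ and $Z_k$ are given by heaviest paths, outside a bounded set of transition steps. The formulas of [4] correspond to the short paths that prevail as $k\to\infty$ for a generic start. Before then, for $n\ge2m$, one entry can follow $n\,m^{\Theta(\log m)}$ successive rates and no more.

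This is a worst-case result in exact arithmetic. The extremal starting matrices have entries of very different sizes, and the transition windows may be long when $\delta$ is small. The worst-case count for resonant spectra remains open.

## Appendix A. Proof of Lemma 2.2

The upper bound is Gusfield's doubling argument. Let $d_l(u,v)$ be the least length of a walk from $u$ to $v$ with at most $l$ edges. When finite, it is concave and piecewise affine in $t$. Let $p_l$ be the largest number of its pieces over all $u,v$. From
$$d_{2l}(u,v)=\min_x\big(d_l(u,x)+d_l(x,v)\big)$$
we get $p_{2l}\le2mp_l$. Since $p_1=1$ and a shortest path has fewer than $m$ edges, the bound follows.

Carstensen's lower bound, in the form of [12] and [13, Theorem 1 and its proof], provides layered directed graphs on at most $m$ vertices, with affine lengths, whose source–sink distance has $m^{\Omega(\log m)}$ pieces. Rescale the parameter so that all breakpoints lie in $(0,1)$, and add one large constant to every edge length. The lengths become positive on $[0,1]$. A path that ever moves back a layer has more edges, so it cannot be shortest. Directions may therefore be ignored. ∎
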